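# Near-Optimal Dual Gap Rates for Solving Pseudo-Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many mapping evaluations are needed to make the dual gap function small for a Variational Inequality (VI) with a Lipschitz continuous pseudo-monotone mapping. The known bounds for this class concern the residual or the primal gap, which can be tiny far from every solution. We show that the best dimension-free rate for the dual gap after $T$ evaluations is $T^{-1/2}$, up to a factor $\sqrt{\ln T}$. This holds in the Euclidean norm when the domain of the mapping contains a ball, a condition that cannot be dropped. The method attaining this rate is conceptual. We also give two implementable methods: a single-call mirror method with rate $O(T^{-1/4})$ for general norms, and a polynomial-time method in finite dimension.

## I. Introduction

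Variational Inequalities (VIs) model equilibria in optimization, games and economics [1]. For a monotone Lipschitz mapping, mirror-prox reduces the dual gap function at the rate $O(1/T)$ [2], and cutting-plane methods reduce it in polynomial time [3]. Semenov [4] combined mirror-prox with the single-call updates of Popov [5] for the larger class of *pseudo-monotone* mappings. Chakraborty and Nedić [6] observed that the rate of this method was open, and proved an $O(1/T)$ dual gap bound in the monotone case.

For pseudo-monotone mappings, the available rates use other criteria. Dang and Lan [7] obtain $O(T^{-1/2})$ for the residual and the primal gap; see also [8]. Anagnostides, Farina, Sandholm and Zhang [9] reduce the primal gap in polynomial time whenever a weak solution exists. They also show that, under this assumption alone, finding an approximate *weak* solution takes exponentially many evaluations. The cutting-plane analyses in [10], [11] use conditions beyond pseudo-monotonicity, such as pseudo-co-coercivity. To our knowledge, no polynomial bound for the dual gap was known under pseudo-monotonicity and Lipschitz continuity alone.

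**Motivations and Contributions:** Without monotonicity, a small primal gap indicates only approximate stationarity, whereas the dual gap remains a global measure (Section II-B). Popov mirror-prox has no uniform dual gap rate on pseudo-monotone VIs, so we ask whether any method has one. *We determine the optimal rate up to a factor $\sqrt{\ln T}$.*

- Theorem 1 gives the dimension-free rate $O(\sqrt{\ln T/T})$ in a Hilbert space. It bounds the number of evaluations; the auxiliary computation is exponential.
- Theorems 2 and 3 give implementable methods for accuracy $\epsilon$. The first uses $O(\epsilon^{-4})$ prox-type steps with a general norm. The second uses $\mathrm{poly}(n,\ln(1/\epsilon))$ operations in $\mathbb R^n$.
- Theorem 4 shows that no method, even a randomized one, improves on $T^{-1/2}$. Hence the $O(1/T)$ rate of [2], [6] cannot extend to the class of [4].

Several tools are borrowed. Lemma 1 adapts the margin argument for normalized gradients in quasi-convex minimization [12], [13]. Algorithm 1 uses the fixed-point step of swap-regret methods [14], experts that encode the corrections made by an online learner [15], the metric of the second-order perceptron [16], and exponentially weighted averaging [17]. Its new ingredient is a quadratic penalty that makes the method's own iterates easy to predict. The projection onto two half-spaces in Algorithm 2 is as in [18]. The lower bound builds on the chain functions of [19] and the local smoothing of [20].

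**Flow of the paper:** Section II states the assumptions and a margin lemma. Section III describes the methods, and Section IV analyzes them. Section V constructs worst-case instances, and Section VI concludes.

**Notations:** $E$ is a real Hilbert space of any dimension. It carries a norm $\|\cdot\|$ equivalent to the inner product norm, with dual norm $\|\cdot\|_*$. In the *Euclidean case*, $\|\cdot\|$ is the inner product norm itself. We write $[s]_+=\max\{s,0\}$. The Euclidean projection onto $X$ is $\Pi_X$, and $d\otimes d$ is the operator $y\mapsto\langle d,y\rangle d$.

## II. Problem, Assumptions and Preliminaries

### A. VI Problem and Assumptions

A *strong solution* of VI$(X,F)$ is a point $x^*\in X$ with $\langle F(x^*),x-x^*\rangle\ge0$ for all $x\in X$.

**Assumption 1.** The set $X\subseteq E$ is convex and compact, with diameter $D>0$.

**Assumption 2.** The mapping $F$ is defined on a convex set $Y\supseteq X$, where it is pseudo-monotone and Lipschitz continuous with a constant $L>0$. That is, for all $u,z\in Y$,
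$$\langle F(u),z-u\rangle\ge0\ \Longrightarrow\ \langle F(z),z-u\rangle\ge0,\qquad \|F(u)-F(z)\|_*\le L\|u-z\|.$$

**Assumption 3.** The set $Y$ contains a closed ball of radius $r\in(0,D]$ centered at some $c\in X$.

If $Y=E$, then Assumption 3 holds for every $X$ with $r=D$. If $X$ has an interior point, we may take $Y=X$. Our methods evaluate $F$ only on $X$. We set
$$M=\max_{x\in X}\|F(x)\|_*,\qquad \Gamma=2D(M+2LD).$$

The dual gap function is
$$G(x)=\max_{u\in X}\langle F(u),x-u\rangle,\qquad x\in X.$$
It is nonnegative, and its zeros are the *weak solutions*.

Let $g(z)=F(z)/\|F(z)\|_*$, with $g(z)=0$ when $F(z)=0$. A strong solution exists by Schauder's theorem applied to $x\mapsto\Pi_X(x-F(x))$. We fix one and call it $x^*$. Pseudo-monotonicity gives
$$\langle g(z),z-x^*\rangle\ge0\qquad\text{for all } z\in X. \tag{1}$$

### B. Preliminaries

We first explain the choice of criterion. For $x,y\in X$ and $s\in(0,1]$, taking $u=x+s(y-x)$ gives $\langle F(u),x-y\rangle\le G(x)/s$. Hence the primal gap $\max_{y\in X}\langle F(x),x-y\rangle$ is at most $G(x)/s+sLD^2$. When $F=\nabla f$, integration over $s$ also gives
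$$f(x)-\min_X f\le\int_0^1\min\{G(x)/s,\,MD\}\,ds=G(x)\Big(1+\ln\frac{MD}{G(x)}\Big).$$

A small primal gap gives no such guarantee. Let $X=[0,1]$ and $F(x)=\kappa+[1/2-x]_+$ with $\kappa>0$. This mapping is positive, hence pseudo-monotone on $\mathbb R$, and the only solution is $0$. On $[3/4,1]$ the primal gap is at most $\kappa$, while $G>3/8$. Euclidean Popov mirror-prox with step size $1/2$, started at $1$, stays in this interval for $\lfloor 1/(2\kappa)\rfloor$ iterations. Since $\kappa$ is arbitrary, that method has no uniform dual gap rate.

The monotone analysis rests on the inequality $\langle F(u),z-u\rangle\le\langle F(z),z-u\rangle$. The next lemma is our substitute. For $u\in X$ and $\theta\in[0,1]$, let
$$u^\theta=(1-\theta)u+\theta c\in X.$$

**Lemma 1.** Let Assumptions 1–3 hold. If $u,z\in X$ and $\theta>0$ satisfy $\langle F(u),z-u\rangle\ge\theta\Gamma$, then $\theta\le1/2$ and
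$$\langle g(z),z-u^\theta\rangle\ge\theta r.$$

*Proof.* We have $\theta\Gamma\le MD\le\Gamma/2$. Also $F(z)\ne0$, since otherwise pseudo-monotonicity would give $\langle F(u),u-z\rangle\ge0$.

For $\|h\|\le1$, let $u'=u^\theta+\theta rh=(1-\theta)u+\theta(c+rh)\in Y$. Then $\|u'-u\|\le2\theta D$ and $\|z-u'\|\le2D$. Therefore
$$\begin{aligned}\langle F(u'),z-u'\rangle&=\langle F(u),z-u\rangle-\langle F(u),u'-u\rangle+\langle F(u')-F(u),z-u'\rangle\\&\ge\theta\Gamma-2\theta MD-4\theta LD^2=0.\end{aligned}$$
By pseudo-monotonicity, $\langle F(z),z-u^\theta\rangle\ge\theta r\langle F(z),h\rangle$. Taking the supremum over $h$ completes the proof. ∎

Only Algorithm 2 needs the following assumption.

**Assumption 4.** The function $\psi:X\to\mathbb R$ is continuously differentiable and $\alpha$-strongly convex with respect to $\|\cdot\|$, where $\alpha>0$.

The associated Bregman divergence and prox-mapping are
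$$B_\psi(y,x)=\psi(y)-\psi(x)-\langle\nabla\psi(x),y-x\rangle,\qquad P_x(\xi)=\arg\min_{y\in X}\,[\langle\xi,y\rangle+B_\psi(y,x)].$$
For $x,y,p\in X$ and any $\xi$, we use the three-point identity and the standard prox inequality (see [2, Lemma 2.1]):
$$B_\psi(y,x)=B_\psi(y,p)+B_\psi(p,x)+\langle\nabla\psi(p)-\nabla\psi(x),y-p\rangle, \tag{2}$$
$$B_\psi(y,P_x(\xi))\le B_\psi(y,x)-\langle\xi,x-y\rangle+\frac{\|\xi\|_*^2}{2\alpha}. \tag{3}$$

## III. Methods

### A. A Conceptual Method

Lemma 1 applies only to iterates in the half-space $\{z:\langle F(u),z-u\rangle>0\}$, which the method does not know. We therefore run a family of *experts*, each of which guesses this half-space.

The difficulty is the size of the family. Describing an affine function to accuracy $T^{-1/2}$ at $T$ arbitrary points can take order $T$ bits, and the analysis can afford only about $\sqrt T$. To close this gap, we penalize movement in directions that earlier iterates have not used. Any fixed point of $X$ pays little of this penalty in total, and we show that the iterates then pay little as well. Along such iterates, about $\sqrt T$ corrections suffice to track any affine function.

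Consider the Euclidean case. We may assume that $0\in X$ and $D=1$. Indeed, for $x_0\in X$, passing to the mapping $x\mapsto D\cdot F(x_0+Dx)$ on $(X-x_0)/D$ preserves $G$ and $\Gamma$, and replaces $r$ by $r/D$. Given $T\ge1$, set
$$\Lambda=\ln(2T+1),\qquad m=\big\lceil\sqrt{T/\Lambda}\,\big\rceil,\qquad \sigma=m^{-1/2},\qquad \nu=m/T\le1.$$

An expert is a pair $e=(b,k)$ with
$$b\in\{j/T: j\in\mathbb Z,\ |j|\le T\},\qquad k\in\mathbb Z^T,\qquad \sum_t|k_t|\le2m.$$
Each such $k$ is a sum of $2m$ vectors, each equal to zero or to a signed coordinate vector. Hence the set $\mathcal E$ of experts satisfies
$$\ln|\mathcal E|\le(2m+1)\Lambda. \tag{4}$$

At iteration $t$, the method holds an operator $Q_t\succeq I$ and vectors $v_1,\dots,v_{t-1}$. We write $|z|_t=\langle z,Q_t^{-1}z\rangle^{1/2}$. Expert $e$ holds a weight $W_t^e>0$ and three points $x^e_{t,1},x^e_{t,2},x^e_{t,3}\in X$, which will compete with $x^*$, $u$ and $c$.

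For $z\in X$, the expert forms the estimate
$$a_t^e(z)=b+\sigma\sum_{s<t}k_s\langle v_s,z\rangle-\sigma|z|_t.$$
It sets $\theta_t^e(z)=\min\{1,[a_t^e(z)]_+\}$ if $k_t=0$, and $\theta_t^e(z)=0$ otherwise. With $\theta=\theta_t^e(z)$ and $\phi=\min\{1,T\theta\}$, its coefficients and its *proposal* are
$$\lambda_t^e(z)=\big(1-\phi,\ \phi(1-\theta),\ \phi\theta\big),\qquad y_t^e(z)=\sum_{i=1}^3\lambda^e_{t,i}(z)\,x^e_{t,i}\in X.$$

**Algorithm 1** (Conceptual method)

Initialize $Q_1=I$, $W_1^e=1$ and $x^e_{1,i}=0$. For $t=1,\dots,T$:

1. Choose $z_t\in X$ such that $z_t=\sum_eW_t^e\,y_t^e(z_t)\big/\sum_eW_t^e$.
2. Evaluate $g_t=g(z_t)$.
3. Let $d_t=z_t/|z_t|_t$, with $d_t=0$ if $z_t=0$. Set $v_t=Q_t^{-1}d_t$ and $Q_{t+1}=Q_t+\nu\,d_t\otimes d_t$.
4. Define
$$f_t(y)=1+\tfrac14\langle g_t,z_t-y\rangle-\tfrac14\langle v_t,y\rangle^2,\qquad \ell_t=-\ln f_t.$$
5. For all $e$ and $i$, update
$$W^e_{t+1}=W_t^e\,f_t(y_t^e(z_t)),\qquad x^e_{t+1,i}=\Pi_X\Big[x^e_{t,i}-\tfrac1{\sqrt T}\,\lambda^e_{t,i}(z_t)\,\nabla\ell_t(y_t^e(z_t))\Big].$$

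Output $z^{(T)}=\frac1T\sum_{t=1}^Tz_t$.

The right-hand side in step 1 is a continuous map of the polytope $\mathrm{conv}\{x^e_{t,i}\}$ into itself, so $z_t$ exists by Brouwer's theorem.

If $z_t\neq0$, then $\langle v_t,Q_tv_t\rangle=\langle v_t,d_t\rangle=1$. Since $Q_t\succeq I$, in all cases
$$\|v_t\|\le1,\qquad\langle v_t,z_t\rangle=|z_t|_t. \tag{5}$$
Thus, on $X$, the function $f_t$ is concave with $f_t\ge1/2$ and $\|\nabla f_t\|\le3/4$. It follows that $\ell_t$ is convex on $X$ with $\|\nabla\ell_t\|\le3/2$.

### B. An Implementable Mirror Method

The second method works with a general norm. It tests a candidate $x$ with two sequences: $p$ searches for a solution, and $q$ searches for a witness that $G(x)$ is large. As in the Popov method, each iteration evaluates $F$ once.

**Algorithm 2** (Two-sequence mirror method)

Given $\delta\in(0,1]$ and $x_0\in X$, set
$$\rho=\delta r/2,\qquad \Omega=\max_{u\in X}B_\psi(u,x_0),\qquad K=\lfloor2\Omega/(\alpha\rho^2)\rfloor+1,\qquad x=x_0.$$

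1. Begin a stage with $p=x$ and $q=x_0$.
2. Let $z=p+\delta(q-p)$ and evaluate $g=g(z)$.
3. If $\langle g,p-q\rangle>\rho$, make a *$p$-step*: replace $p$ by
$$p^+=\arg\min\big\{B_\psi(y,x):\ y\in X,\ \langle g,y-z\rangle\le0,\ \langle\nabla\psi(p)-\nabla\psi(x),y-p\rangle\ge0\big\}.$$
Otherwise, make a *$q$-step*: replace $q$ by $P_q(\alpha\rho g)$.
4. If the stage has made $K$ $q$-steps, output $x$ and stop.
5. If $\|p-x\|>\delta D$, set $x=p$ and go to step 1. Otherwise go to step 2.

A $p$-step is a prox step with two additional linear constraints.

## IV. Convergence Rate Analysis

### A. The Conceptual Method

In Lemmas 2 and 3 we keep the normalization $0\in X$, $D=1$. The first lemma shows that fixed points pay a small penalty, and that every linear function can be tracked with few corrections.

**Lemma 2.** The sequences generated by Algorithm 1 have the following properties.

(i) For every $y\in X$, we have $\sum_{t=1}^T\langle v_t,y\rangle^2\le2T/m$.

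(ii) For every $w$ with $\|w\|\le1$, there is $k\in\mathbb Z^T$ with $\sum_t|k_t|\le2m$ such that
$$\Big|\Big\langle w-\sigma\sum_{s<t}k_sv_s,\ z_t\Big\rangle\Big|\le\sigma|z_t|_t\qquad\text{whenever }k_t=0.$$

*Proof.* (i) The Sherman–Morrison formula gives
$$Q_{t+1}^{-1}=Q_t^{-1}-\frac{\nu}{1+\nu}\,v_t\otimes v_t.$$
Summing over $t$ yields $\frac\nu{1+\nu}\sum_t\langle v_t,y\rangle^2\le\|y\|^2\le1$. The claim follows from $\nu=m/T\le1$.

(ii) We define $k_t$ recursively. Let $\Delta_t=w-\sigma\sum_{s<t}k_sv_s$ and $\zeta_t=\langle\Delta_t,d_t\rangle$, and let $k_t$ be $\zeta_t/\sigma$ rounded toward zero. Then
$$k_t\zeta_t\ge\sigma k_t^2,\qquad|\zeta_t-\sigma k_t|\le\sigma.$$
If $k_t=0$, then $|\langle\Delta_t,z_t\rangle|=|\zeta_t|\,|z_t|_t\le\sigma|z_t|_t$, as required.

It remains to bound $\sum_t|k_t|$. When $z_t\ne0$, the relations $Q_tv_t=d_t$ and $\langle v_t,d_t\rangle=1$ give
$$\begin{aligned}\langle\Delta_{t+1},Q_{t+1}\Delta_{t+1}\rangle&=\langle\Delta_t,Q_t\Delta_t\rangle-2\sigma k_t\zeta_t+\sigma^2k_t^2+\nu(\zeta_t-\sigma k_t)^2\\&\le\langle\Delta_t,Q_t\Delta_t\rangle-\sigma^2k_t^2+\nu\sigma^2.\end{aligned}$$
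When $z_t=0$, we have $k_t=0$ and the inequality is trivial. Summing over $t$ gives $\sigma^2\sum_tk_t^2\le1+T\nu\sigma^2=2$. Since the $k_t$ are integers, $\sum_t|k_t|\le\sum_tk_t^2\le2m$. ∎

The next lemma compares the method with any expert whose three points are held fixed.

**Lemma 3.** Let $e\in\mathcal E$ and $p_1,p_2,p_3\in X$, and put $y_t^*=\sum_i\lambda^e_{t,i}(z_t)\,p_i$. Then
$$\frac14\sum_{t=1}^T|z_t|_t^2+\sum_{t=1}^T\ln f_t(y_t^*)\le(2m+1)\Lambda+3\sqrt T.$$

*Proof.* Let $S_t$ be the total weight of all experts at iteration $t$. By concavity of $f_t$, step 1 and (5),
$$\frac{S_{t+1}}{S_t}\le f_t(z_t)=1-\tfrac14|z_t|_t^2\le\exp\big(-\tfrac14|z_t|_t^2\big).$$
Write $y_t=y_t^e(z_t)$. We have $\exp(-\sum_t\ell_t(y_t))=W^e_{T+1}\le S_{T+1}$ and $S_1=|\mathcal E|$. Hence (4) gives
$$\frac14\sum_t|z_t|_t^2-\sum_t\ell_t(y_t)\le(2m+1)\Lambda. \tag{6}$$

Next, let $\xi_{t,i}=\lambda^e_{t,i}(z_t)\nabla\ell_t(y_t)$, so that $\sum_i\|\xi_{t,i}\|^2\le9/4$. By convexity of $\ell_t$ and nonexpansiveness of $\Pi_X$,
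$$\begin{aligned}\ell_t(y_t)-\ell_t(y_t^*)&\le\sum_i\langle\xi_{t,i},x^e_{t,i}-p_i\rangle\\&\le\frac{\sqrt T}2\sum_i\big(\|x^e_{t,i}-p_i\|^2-\|x^e_{t+1,i}-p_i\|^2\big)+\frac9{8\sqrt T}.\end{aligned}$$
Summing over $t$ gives $\sum_t(\ell_t(y_t)-\ell_t(y_t^*))\le(\frac32+\frac98)\sqrt T\le3\sqrt T$. Adding this to (6) proves the lemma. ∎

We can now prove the main result.

**Theorem 1.** Let Assumptions 1–3 hold in the Euclidean case. For every $T\ge1$, Algorithm 1 makes $T$ evaluations of $F$, and
$$G(z^{(T)})\le\max_{u\in X}\frac1T\sum_{t=1}^T\big[\langle F(u),z_t-u\rangle\big]_+\le144\,\frac{D}{r}\,\Gamma\,\sqrt{\frac{\ln(2T+1)}{T}}.$$

*Proof.* The first inequality holds because $\langle F(u),z-u\rangle$ is affine in $z$. For the second, normalize so that $0\in X$, $D=1$ and $r\le1$. Fix $u\in X$ and put
$$a(z)=\langle F(u),z-u\rangle/\Gamma=\langle w,z\rangle+a(0),\qquad w=F(u)/\Gamma.$$
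Then $\|w\|\le1/2$, and $|a|\le1/2$ on $X$.

*Choice of an expert.* Take $k$ from Lemma 2(ii), and let $b=\lfloor Ta(0)\rfloor/T$ and $e=(b,k)\in\mathcal E$. This choice depends on the whole run, which is allowed because Lemma 3 holds for every expert. Whenever $k_t=0$,
$$a(z_t)-2\sigma|z_t|_t-1/T\le a_t^e(z_t)\le a(z_t).$$
Write $\theta_t=\theta_t^e(z_t)$ and $\phi_t=\min\{1,T\theta_t\}$. We obtain $\theta_t\le[a(z_t)]_+$ for all $t$, and
$$[a(z_t)]_+\le\theta_t+2\sigma|z_t|_t+1/T\qquad\text{whenever }k_t=0.$$
At most $2m$ indices have $k_t\ne0$, and each has $[a(z_t)]_+\le1/2$. Hence
$$\sum_t[a(z_t)]_+\le\sum_t\theta_t+2\sigma\sum_t|z_t|_t+m+1. \tag{7}$$

*Choice of comparison points.* We apply Lemma 3 with $(p_1,p_2,p_3)=(x^*,u,c)$, so that
$$y_t^*=(1-\phi_t)x^*+\phi_tu^{\theta_t}.$$
Let $\gamma_t=\langle g_t,z_t-y_t^*\rangle$ and $\chi_t=\langle v_t,y_t^*\rangle^2$. If $\theta_t=0$, then $\phi_t=0$. If $\theta_t>0$, then $\theta_t\le a(z_t)$ and Lemma 1 applies. Together with (1), both cases give
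$$\gamma_t\ge r\phi_t\theta_t\ge r\,[\theta_t-1/T]_+. \tag{8}$$
Since $y_t^*$ is a convex combination of the $p_i$, we have $\chi_t\le\sum_i\langle v_t,p_i\rangle^2$. Lemma 2(i) then gives $\sum_t\chi_t\le6T/m$.

Both $\gamma_t$ and $\chi_t$ lie in $[0,1]$, so
$$\ln f_t(y_t^*)=\ln\Big(1+\frac{\gamma_t}4-\frac{\chi_t}4\Big)\ge\ln\Big(1+\frac{\gamma_t}4\Big)+\ln\Big(1-\frac{\chi_t}4\Big)\ge\frac{\gamma_t}8-\frac{\chi_t}2.$$
Lemma 3 now yields
$$\frac14\sum_t|z_t|_t^2+\frac18\sum_t\gamma_t\le R,\qquad R:=(2m+1)\Lambda+3\sqrt T+\frac{3T}m. \tag{9}$$

*Combining the estimates.* Both sums in (9) are nonnegative, so each is bounded separately. By (8), $\sum_t\theta_t\le8R/r+1$. By the Cauchy–Schwarz inequality and $T/m\le R/3$,
$$2\sigma\sum_t|z_t|_t\le4\sqrt{RT/m}\le3R.$$
Substituting in (7), and using $m+2\le R$ and $r\le1$, we get
$$\sum_t[a(z_t)]_+\le12R/r.$$
Finally, $\sqrt{T/\Lambda}\le m\le\sqrt{T/\Lambda}+1$ and $1\le\Lambda\le T\ln3$. Therefore $R\le8\sqrt{T\Lambda}+3\Lambda\le12\sqrt{T\Lambda}$. Multiplying by $\Gamma/T$ and undoing the normalization gives the result. ∎

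Algorithm 1 does not use $L$, $M$, $r$ or $c$, and it sees only the direction of $F$. Up to the logarithm, Theorem 1 gives the dual gap the same order of decay that [7] gives the primal gap.

### B. The Implementable Methods

The next lemma shows that each evaluation in Algorithm 2 advances one of the two searches.

**Lemma 4.** Let Assumptions 1–3 hold, and let $\delta\in(0,1]$ and $\rho=\delta r/2$. Take $x,p,q\in X$ with $\|p-x\|\le\delta D$, and put $z=p+\delta(q-p)$ and $g=g(z)$.

(i) If $\langle g,p-q\rangle>\rho$, then $\langle g,p-x^*\rangle\ge\langle g,p-z\rangle>\delta\rho$.

(ii) If $\langle g,p-q\rangle\le\rho$, then $\langle g,q-u^\delta\rangle\ge\rho$ for every $u\in X$ with $\langle F(u),x-u\rangle\ge2\delta\Gamma$.

*Proof.* Part (i) follows from (1) and $p-z=\delta(p-q)$.

For (ii), we have $\|z-x\|\le2\delta D$, so
$$\langle F(u),z-u\rangle\ge2\delta\Gamma-2\delta MD\ge\delta\Gamma.$$
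Lemma 1 gives $\langle g,z-u^\delta\rangle\ge2\rho$. It remains to subtract $\langle g,z-q\rangle=(1-\delta)\langle g,p-q\rangle\le\rho$. ∎

**Theorem 2.** Let Assumptions 1–4 hold, and put $\omega=8\Omega/(\alpha D^2)$. Algorithm 2 stops after at most $4(\omega D/r)^2\delta^{-4}$ evaluations of $F$, and its output satisfies $G(x)<2\delta\Gamma$.

*Proof.* Suppose the output $x$ has $\langle F(u),x-u\rangle\ge2\delta\Gamma$ for some $u\in X$. By (3) and Lemma 4(ii), each $q$-step of the last stage decreases $B_\psi(u^\delta,q)$ by at least $\alpha\rho^2/2$. This quantity is nonnegative and is initially at most $\Omega$. That contradicts $K\alpha\rho^2/2>\Omega$.

We now count the steps. Throughout a stage,
$$\langle\nabla\psi(p)-\nabla\psi(x),x^*-p\rangle\ge0. \tag{10}$$
This is trivial when $p=x$. If it holds before a $p$-step, then $x^*$ is feasible for that step by (1). So $p^+$ is well defined, and its optimality condition restores (10).

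By (2) and (10),
$$B_\psi(x^*,p)\le B_\psi(x^*,x)-B_\psi(p,x).$$
Hence the latest values of $B_\psi(p,x)$ in all stages sum to at most $\Omega$. A stage that ends in step 5 contributes more than $\alpha\delta^2D^2/2$. Therefore there are at most $1+\omega/(4\delta^2)$ stages.

In a $p$-step, Lemma 4(i) gives
$$\|p^+-p\|\ge\langle g,p-p^+\rangle\ge\langle g,p-z\rangle>\delta\rho.$$
By (2) with $y=p^+$, the step increases $B_\psi(p,x)$ by at least $\alpha\delta^2\rho^2/2$. Put $A=2\Omega/(\alpha\rho^2)=\omega D^2/(\delta r)^2$. The total number of $p$-steps is then at most $A/\delta^2$.

Some point of $X$ is at distance at least $D/2$ from $x_0$. Hence $\omega\ge1$, $A\ge1$ and $K\le2A$. The number of evaluations is at most
$$\frac A{\delta^2}+2A\Big(1+\frac{\omega}{4\delta^2}\Big)\le\frac{4\omega A}{\delta^2},$$
which is the stated bound. ∎

In finite dimension, both searches can use the ellipsoid method. We need the following fact [21, Lemma 2.3]. Given an ellipsoid in $\mathbb R^n$ with center $q$ and a vector $\xi\ne0$, its half $\{y:\langle\xi,y-q\rangle\le0\}$ lies in an ellipsoid of at most $\exp(-1/(2n))$ times its volume. The new ellipsoid is computed in $O(n^2)$ operations. We call this a *cut with $\xi$*.

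**Theorem 3.** Let Assumptions 1–3 hold in Euclidean $\mathbb R^n$ with $Y=X$. Suppose that $D$, $r$, a point $x_0\in X$ and a separation oracle for $X$ are given. For $\delta\in(0,1]$, let
$$N=\Big\lfloor2n^2\ln\frac{2D^2}{\delta^2r^2}\Big\rfloor+1.$$
Then a point $x\in X$ with $G(x)<2\delta\Gamma$ can be found with at most $N^2$ evaluations of $F$, $O(N^2)$ separation calls and $O(n^2N^2)$ real arithmetic operations.

*Proof.* We use one outer run and several inner runs of the ellipsoid method. Each starts from the ball of radius $D$ about $x_0$. In every run, a center outside $X$ is cut with a separating vector.

When the outer center $x$ lies in $X$, we start a new inner run. At an inner center $q\in X$, we evaluate $g=g(x+\delta(q-x))$. With $\rho=\delta r/2$, there are three cases:

- If $\langle g,x-q\rangle>\rho$, we end the inner run and cut the outer ellipsoid with $g$.
- If $g=0$, we output $x$.
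- Otherwise, we cut the inner ellipsoid with $g$.

We also output $x$ if the inner run completes $N$ cuts.

For $y\in X$, let $S(y)=(1-s)y+sX\subseteq X$, where $s=\delta\rho/D$. This set lies within distance $\delta\rho$ of $y$ and contains a ball of radius $sr=\delta^2r^2/(2D)$. By the choice of $N$, an ellipsoid obtained after $N$ cuts has too small a volume to contain it.

By Lemma 4(i) with $p=x$, all outer cuts preserve $S(x^*)$. Hence the procedure outputs a point after at most $N$ inner runs.

Suppose the output has $\langle F(u),x-u\rangle\ge2\delta\Gamma$ for some $u\in X$. By Lemma 4(ii), the last inner run never sees $g=0$, and all its cuts preserve $S(u^\delta)$. So it cannot complete $N$ cuts, a contradiction. ∎

Taking $\delta=\min\{1,\epsilon/(2\Gamma)\}$ gives a cost polynomial in $n$ and $\ln(\Gamma D/(r\epsilon))$. If $X$ has no interior, as for a product of simplices, the theorem applies within its affine hull.

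## V. Worst-Case Instances

A *$T$-call method* evaluates $F$ at $T$ adaptively chosen points of $X$ and then outputs a point $x\in X$. It may use randomization and unlimited computation. All norms in this section are Euclidean.

**Theorem 4.** For every $T\ge1$, the following statements hold in a suitable finite dimension.

(i) Let $X$ be the unit ball. For every $T$-call method, there is a pseudo-monotone $F$ on $X$ with $L=1$ and $M\le1$ such that $G(x)\ge1/(91\sqrt T)$ with probability at least $1/2$.

(ii) Let $X$ be the probability simplex. The same statement holds with $G(x)\ge1/64$.

*Proof.* Let $i_1,\dots,i_{2T}$ be independent and uniform on $\{1,\dots,n\}$, where $n$ is chosen below. We define linear functions $l_1,\dots,l_{2T}$, a point $\bar u\in X$ and a number $\beta\le1/2$.

- For (i), take $E=\mathbb R^{2T\times n}$, $l_j(z)=-z_{j,i_j}$ and $\beta=1/(2\sqrt{2T})$. The point $\bar u$ has the entry $2\beta$ at each position $(j,i_j)$ and zeros elsewhere.
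- For (ii), index the coordinates by the words $\iota\in\{1,\dots,n\}^{2T}$. Take $l_j(z)=-\sum_{\iota:\,\iota_j=i_j}z_\iota$ and $\beta=1/2$. The point $\bar u$ is the vertex indexed by $(i_1,\dots,i_{2T})$.

In both cases $l_j$ depends only on $i_j$, and every fixed $z\in X$ has the following properties:

(a) $\mathbb E|l_j(z)|\le n^{-1/2}$ for all $j$.

(b) If $\|z-\bar u\|\le\beta$, then $l_j(z)\le-\beta$ for all $j$.

(c) If $|l_j(z)|\le\beta/2$ for all $j>T$, then $\|z-\bar u\|\ge1/2$.

For (i), these follow respectively from the Cauchy–Schwarz inequality, from $l_j(\bar u)=-2\beta$, and from $\frac32\beta\sqrt T\ge\frac12$. For (ii), we have $\mathbb E|l_j(z)|=1/n$. The coordinate of $z$ at the vertex $\bar u$ is at least $1/2$ in (b) and at most $1/4$ in (c).

*The mapping.* Let $\tau=\beta/(8T)$, and define
$$h_0(z)=-\beta+\tfrac\beta8\|z-\bar u\|^2,\qquad h_j(z)=l_j(z)-j\tau\ \ (1\le j\le2T),\qquad h=\max_{0\le j\le2T}h_j.$$
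On $X$ we have $-\beta\le h_0\le-\beta/2$. Within distance $1$ of $X$, all pieces $h_j$ are $C$-Lipschitz, where $C=\sqrt{\dim E}$. Put $\mu=\tau/(8C^2)$ and
$$J(z)=\arg\min_{y\in E}\big[\mu h(y)+\tfrac12\|y-z\|^2\big],$$
$$F(z)=\tfrac12\big(z-J(z)\big)+\tfrac12\Big[1-\frac{\|z-\bar u\|}\beta\Big]_+(z-\bar u).$$

The mappings $J$ and $I-J$ are monotone and $1$-Lipschitz. The radial mapping $y\mapsto[1-\|y\|/\beta]_+y$ is also $1$-Lipschitz, since its radial and tangential derivatives lie in $[-1,1]$. Thus $F$ is $1$-Lipschitz.

For $z\in X$ and $\xi\in\partial h(z)$ we have $J(z+\mu\xi)=z$, so $\|z-J(z)\|\le\mu C$. In particular, $M\le1$. Moreover, each piece changes by at most $\tau/8$ between $z$ and $J(z)$. A piece with $h_j(z)\le h(z)-\tau/2$ is therefore inactive near $J(z)$. By convexity, *such pieces can be deleted without changing $J(z)$*.

Suppose that $z\in X$ and $\|z-\bar u\|\le\beta$. By (b), all pieces other than $h_0$ can be deleted. Then $z-J(z)$ is a fixed positive multiple of $z-\bar u$. Consequently, on all of $X$, the mapping $F$ is a positive scalar function times the monotone mapping $I-J$. Hence $F$ is pseudo-monotone on $X$.

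*The information in one evaluation.* Suppose that $z\in X$ and $|l_j(z)|\le\tau/4$ for all $j\ge t$, where $t\le2T$. Then $h_0(z)$ and all $h_j(z)$ with $j>t$ are at most $h_t(z)-\tau/2$. Also $\|z-\bar u\|>\beta$ by (b). Therefore
$$F(z)=F_t(z):=\tfrac12\big(z-J_t(z)\big),$$
where $J_t$ is defined like $J$ but from $\max_{1\le j\le t}h_j$. The mapping $F_t$ depends only on $i_1,\dots,i_t$.

Fix the method's random seed, and answer its $t$-th query with $F_t$. Call the queries $z_1,\dots,z_T$ and the output $z_{T+1}$. Each $z_t$ depends only on $i_1,\dots,i_{t-1}$. By (a), Markov's inequality and a union bound, the event
$$|l_j(z_t)|\le\tau/4\qquad\text{for all } t\le T+1\text{ and } t\le j\le2T$$
fails with probability at most $16T^2/(\tau\sqrt n)$. Choose $n$ so that this is at most $1/2$. On this event, induction on $t$ shows that the run coincides with the run on $F$. By (c), its output satisfies $\|x-\bar u\|\ge1/2$.

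*The gap.* Let $u$ be the point of the segment $[\bar u,x]$ at distance $\beta/2$ from $\bar u$. Then $F(u)$ is a positive multiple of $x-u$, with $\|F(u)\|\ge\beta/8$ and $\|x-u\|\ge1/4$. Hence $G(x)\ge\beta/32$.

Averaging over the seed shows that some fixed $(i_1,\dots,i_{2T})$ gives this bound with probability at least $1/2$. Substituting the two values of $\beta$ proves (i) and (ii). ∎

In part (i), Assumptions 1–3 hold with $D/r=2$ and $\Gamma\le20$. Theorems 1 and 4 therefore place the optimal dimension-free rate on the unit ball between constant multiples of $T^{-1/2}$ and $\sqrt{\ln(2T+1)/T}$. Part (ii) shows that no dimension-free rate is possible if Assumption 3 is removed.

## VI. Conclusions

We showed that Lipschitz pseudo-monotone VIs can be solved in terms of the dual gap function, both in polynomial time and at a dimension-free rate. In the Euclidean case, the optimal rate is $T^{-1/2}$ up to a factor $\sqrt{\ln T}$. The class thus lies strictly between monotone VIs, which admit the rate $O(1/T)$, and VIs that merely have a weak solution, which need exponentially many evaluations [9].

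Three questions remain open: whether the logarithm is necessary, whether the rate of Theorem 1 can be attained with polynomial work per iteration, and whether it extends to general mirror geometries, where we proved only $O(T^{-1/4})$.
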